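# Asymptotically minimax estimation of the derivative of order −1/2 on convex classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the derivative of order $-1/2$ under quadratic loss, either in Gaussian white noise of level $\varepsilon$ or from a sample of size $n=\varepsilon^{-2}$, as in the Wicksell problem. The unknown function lies in an arbitrary closed convex class that is bounded in a Sobolev norm of some order above $-1/2$ (white noise) or in the uniform norm (sampling). We express the minimax risk through one concave maximization problem. The formula gives the exact constant in front of $\varepsilon^2\log\varepsilon^{-2}$ whenever this constant exists. For every such class it is accurate to $O(\varepsilon^2(\log\log\varepsilon^{-1})^2)$ outside a set of noise levels of logarithmic density zero. When they exist, the constants are attained adaptively over any countable family of classes and, in white noise, by least squares on every shift invariant class.

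## 1 Introduction

Consider the Gaussian sequence model

$$X_k=\theta_k+\varepsilon\xi_k,\quad k=1,2,\dots, \tag{1}$$

with independent standard normal $\xi_k$ and known $\varepsilon$. The object of interest is $v(\theta)=(\theta_k/\sqrt k)_{k\ge1}$. When the $\theta_k$ are the Fourier coefficients of a function, $v(\theta)$ represents its derivative of order $-1/2$. We study the minimax risk

$$r_\varepsilon(\Theta)=\inf_{\widehat v}\sup_{\theta\in\Theta}\mathbf E_\theta\|\widehat v-v(\theta)\|^2, \tag{2}$$

where $\|\cdot\|$ is the norm of $\ell_2$.

Golubev and Enikeeva (2001a) computed this risk for a Sobolev ellipsoid of smoothness $\beta$. Its main term is $(2\beta+1)^{-1}\varepsilon^2\log\varepsilon^{-2}$. Enikeeva (2004) showed how to attain this term without knowing $\beta$, by choosing the bandwidth of a projection estimator from the data.

Both papers are motivated by the problem of Wicksell (1925). Suppose that the squared radii of spheres in an opaque body have distribution function $F$ on $[0,1]$. The squared radii $Y_1,\dots,Y_n$ of the circles seen in a plane section are modelled as independent, with density

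$$g(y)=\frac1{2m}\int_y^1\frac{dF(x)}{\sqrt{x-y}},\qquad m=\int_0^1\sqrt x\,dF(x).$$

The inverse relation is

$$V(x):=\int_x^1\frac{g(y)\,dy}{\sqrt{y-x}}=\frac{\pi}{2m}\,(1-F(x)). \tag{3}$$

Thus $V$ is a multiple of the derivative of $g$ of order $-1/2$. It is proportional to the number of spheres per unit volume whose squared radius exceeds $x$.

Ellipsoids in white noise miss two features of this problem. First, the prior information that is always available is that $V$ decreases. This constraint is convex, but it is neither ellipsoidal nor symmetric. Second, the data form a sample. The equivalence theorem of Nussbaum (1996) requires smoothness above $1/2$ and densities separated from zero, and a Wicksell density need have neither property.

In this paper we find the asymptotic minimax risk for arbitrary closed convex classes, in both models, under the boundedness conditions (5) and (6) below. No symmetry or product structure is assumed. Section 2 states the formula for the risk and its consequences for least squares, adaptation and the Wicksell problem. Section 3 collects the lemmas, and Section 4 contains the proofs of the theorems and concluding remarks.

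## 2 Minimax and adaptive estimation

Write $[h]_W=(h_1,\dots,h_W)$ and $p_W=1/(W(W+1))$. Since $\sum_{W\ge k}p_W=1/k$,

$$\|v(h)\|^2=\sum_{W=1}^\infty p_W\|[h]_W\|^2. \tag{4}$$

*White noise model.* The data are (1). A nonempty set of sequences $\Theta$ is called *admissible* if it is convex, closed under coordinatewise limits, and, for some $P$ and $\gamma\in(0,1/2]$,

$$\|[\theta]_W\|^2\le PW^{1-2\gamma}\quad\text{for all }\theta\in\Theta,\ W\ge1. \tag{5}$$

Every subset of a Sobolev ellipsoid of smoothness $\beta>-1/2$ satisfies (5). The Fisher information in the direction $h$ is $I_\theta(h)=\|h\|^2\le\infty$.

*Sampling model.* The data are i.i.d. $Y_1,\dots,Y_n$ with a density $g$ on $[0,1]$, and $\varepsilon=n^{-1/2}$. The coordinates of a function $h$ are $h_k=\int h\phi_k$, for a given system $\{\phi_k\}$. A nonempty set of densities $\Theta$ is *admissible* if it is convex and closed in $\mathbb L_2$, and

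$$g\le B\quad\text{for all }g\in\Theta,\qquad \sum_kh_k^2\le\Lambda\int h^2\quad\text{for all }h\in\mathbb L_2. \tag{6}$$

Then (5) holds with $\gamma=1/2$. Here $I_g(h)=\int h^2/g\le\infty$, with $0/0=0$. In statements about both models we write $\theta$ for $g$, and (2) keeps its meaning.

Throughout, $\ell=\log(1/\varepsilon)$. Unless stated otherwise, $C$ denotes constants depending only on $(P,\gamma)$ or on $(B,\Lambda)$.

Let $z$ be a standard Gaussian vector in $\mathbb R^W$. For $t>0$ and $\theta\in\Theta$ define

$$d_W(t,\theta)=\mathbf E\sup_{h\in(\Theta-\theta)/t}\big\{2\langle z,[h]_W\rangle-I_\theta(h)\big\},\qquad D(t)=\sup_{\theta\in\Theta}\sum_{W=1}^\infty p_Wd_W(t,\theta). \tag{7}$$

If $(\Theta-\theta)/t$ were replaced by a linear tangent space, the sum in (7) would be the Cramér–Rao bound for $v(\theta)$. That bound is usually infinite, because the harmonic series diverges. In (7) the place of the tangent space is taken by the class itself, magnified $1/t$ times. The noise $z$ acts on $W$ coordinates only, while the information is charged for the whole of $h$.

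The function $d_W(t,\cdot)$ is concave, because $I_\theta(\theta'-\theta)$ is jointly convex. Since $\Theta-\theta$ is convex and contains zero, $d_W$ is nonnegative and nonincreasing in $t$. By Jensen's inequality it is nondecreasing in $W$. Finally, $\sum_kh_k^2\le CI_\theta(h)$ in both models. Together with (5), this gives

$$d_W(t,\theta)\le C\min\{W,\ W^{1-\gamma}/t\},\qquad D(t)\le C\log(2+1/t). \tag{8}$$

Our main result is the following.

**Theorem 1.** *In either model, for every admissible class and all sufficiently small $\varepsilon$,*

$$D(\varepsilon\ell^{7})-\frac C\ell\ \le\ \frac{r_\varepsilon(\Theta)}{\varepsilon^2}\ \le\ D(\varepsilon\ell^{-4})+\frac C\ell . \tag{9}$$

*In the white noise model, $r_\varepsilon(\Theta)\le\varepsilon^2D(\varepsilon)$ for every $\varepsilon>0$.*

All theorems are proved in Section 4. Since $D$ is monotone and grows at most logarithmically, the powers of $\ell$ in (9) have little effect.

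**Corollary 1.** *Let $\Theta$ be admissible.*

*(a) As $\varepsilon,t\to0$, the ratios $r_\varepsilon(\Theta)/(\varepsilon^2\log\varepsilon^{-2})$ and $D(t)/\log t^{-2}$ have the same upper limit and the same lower limit. In particular, if either has a limit $c(\Theta)$, then*

$$r_\varepsilon(\Theta)=(c(\Theta)+o(1))\,\varepsilon^2\log\varepsilon^{-2}.$$

*(b) There is a set $E\subset\mathbb N$ of density zero such that*

$$r_\varepsilon(\Theta)=\varepsilon^2\big(D(\varepsilon)+O(\log^2\ell)\big),\qquad\varepsilon\to0,\ \lfloor\ell\rfloor\notin E.$$

*Proof.* Part (a) follows from (9), the monotonicity of $D$, and $\log\ell=o(\ell)$.

For (b), put $u(x)=D(e^{-x})$. Let $L$ be a large power of two and $b=\lceil8\log2L\rceil$. If $\lfloor\ell\rfloor=j\in[L,2L)$, then $D(\varepsilon\ell^7)$, $D(\varepsilon)$ and $D(\varepsilon\ell^{-4})$ lie between $u(j-b)$ and $u(j+b)$. By (8),

$$\sum_{L\le j<2L}\big(u(j+b)-u(j-b)\big)\le2b\,u(2L+b)\le CL\log L .$$

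Hence at most $CL/\log L$ terms exceed $\log^2L$. Let $E$ consist of their indices, for all $L$. $\square$

**Remark 1.** The exceptional set cannot be removed. Take integers $N_i$ with $\log N_i/\log N_{i-1}\to\infty$. Let $\Theta=\{|\theta_k|\le\tau_k\}$, where $\tau_k=1/N_i$ for $N_{i-1}<k\le N_i$. At $\varepsilon=1/N_i$ the estimator $\widehat\theta_k=\tau_k^2X_k/(\tau_k^2+\varepsilon^2)$ has maximal risk $(1/2+o(1))\varepsilon^2\ell$. On the other hand, $D(\varepsilon)/\ell\ge1-\mathbf E(|\xi_1|-1)_+^2+o(1)$, which exceeds $0.84$ for large $i$.

The upper bounds in Theorem 1 come from the minimax theorem and give no explicit estimator. For classes of periodic functions that are invariant under translations, a familiar estimator suffices. Let $S_u$ multiply $\theta_{2j-1}+i\theta_{2j}$ by $e^{2\pi iju}$ for each $j$. Call $\Theta$ *shift invariant* if $S_u\Theta=\Theta$ for all $u$. The least squares estimator in the metric of the loss is

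$$\widehat\theta=\arg\min_{\theta\in\Theta}\sum_{k=1}^\infty\frac{\theta_k^2-2X_k\theta_k}{k}. \tag{10}$$

**Theorem 2.** *In the white noise model, let $\Theta$ be admissible and shift invariant. Then for every $\varepsilon>0$*

$$\sup_{\theta\in\Theta}\mathbf E_\theta\|v(\widehat\theta)-v(\theta)\|^2\le\varepsilon^2\big(D(\varepsilon/\sqrt2)+\log4\big).$$

*In particular, $v(\widehat\theta)$ is asymptotically minimax whenever $c(\Theta)$ exists and is positive.*

**Remark 2.** Projection estimators can lose a factor of two. Let $\Theta$ consist of those $\theta$ for which $\sum_jj^{-1/2}(\theta_{2j-1}\cos2\pi jx+\theta_{2j}\sin2\pi jx)$ has total variation at most one. Then $c(\Theta)=1/2$, while every projection estimator with a fixed bandwidth has maximal risk at least $(1+o(1))\varepsilon^2\log\varepsilon^{-2}$.

*Proof.* The class is admissible, since $|\theta_k|\le Ck^{-1/2}$. The function corresponding to $t(z_1,\dots,z_W,0,\dots)$ has mean squared variation $O(t^2W^2)$. Therefore $d_W(t,0)\ge(1-o(1))W$ when $tW\to0$.

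After integration by parts, $\langle z,[\theta]_W\rangle$ is bounded by the maximum of a Gaussian trigonometric polynomial with variance $O(\log W)$. By (13) below, $d_W\le\min\{W,Ct^{-1}\log 2W\}$. The two bounds give $D(t)\sim\log(1/t)$.

Finally, at a sawtooth function the projection estimator with bandwidth $W$ has risk at least $\varepsilon^2\log W+1/(CW)$. $\square$

**Remark 3.** Shift invariance cannot be dropped from Theorem 2. Take the class $\{|\theta_k|\le1/k\}$ with the further constraint $\theta_{2k}=\theta_k$ for odd $k$. Before clipping, (10) estimates this common value by $(2X_k+X_{2k})/3$, and its risk at zero is $(2/3+o(1))\varepsilon^2\ell$. Equal weights and a cut-off at $1/\varepsilon$ give maximal risk $(5/8+o(1))\varepsilon^2\ell$.

We turn to adaptation.

**Theorem 3.** *In either model, let $\Theta_1,\Theta_2,\dots$ be admissible classes, with functions $D_1,D_2,\dots$ as in (7). There is one estimator $\widehat v$ such that, for each fixed $i$,*

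$$\sup_{\theta\in\Theta_i}\mathbf E_\theta\|\widehat v-v(\theta)\|^2\le\varepsilon^2\big(D_i(\varepsilon\ell^{-4})+O(\ell^{3/4})\big).$$

*It is therefore exactly adaptive in the minimax sense on all the classes for which $c(\Theta_i)$ exists and is positive.*

In the Wicksell problem we expand $V$ in the basis $e_1=1$, $e_{j+1}(x)=\sqrt2\cos\pi jx$. Its coefficients are $v_k(g)$ if we put

$$\phi_k(y)=\sqrt k\int_0^y\frac{e_k(x)\,dx}{\sqrt{y-x}}. \tag{11}$$

Let $\mathcal G_B$ be the set of all Wicksell densities on $[0,1]$ that are bounded by $B$. Equivalently, these are the densities $g\le B$ for which $V$ is nonincreasing.

**Theorem 4.** *With the system (11), every nonempty closed convex subset of $\mathcal G_B$ is admissible. For the whole class and $B>3/2$,*

$$\inf_{\widehat V}\sup_{g\in\mathcal G_B}\mathbf E_g\int_0^1(\widehat V-V)^2=(1+o(1))\frac{\log n}{2n}.$$

Exact asymptotics under integrated loss are known for classes with special geometry, such as ellipsoids (Pinsker 1980), rectangles (Donoho, Liu, and MacGibbon 1990) and Besov bodies (Donoho and Johnstone 1998). For general convex classes the risk is known within constant factors for one linear functional (Donoho and Liu 1991; Donoho 1994). The same is true when the loss is comparable to the information distance (Neykov 2022; Shrotriya and Neykov 2022). Juditsky and Nemirovski (2018) treat general quadratic losses on intersections of ellipsoids, within a logarithmic factor. In general, least squares over a convex set can miss even the optimal rate (Chatterjee 2014). In the Wicksell problem, sharp constants were obtained under smoothness or local regularity conditions by Groeneboom and Jongbloed (1995), Golubev and Levit (1998), Golubev and Enikeeva (2001b), and Gili, Jongbloed, and van der Vaart (2023).

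Several of our ingredients have earlier sources. The search for a hardest parametric submodel goes back to Stein (1956). The quantity $d_W$ is an offset complexity in the sense of Liang, Rakhlin, and Sridharan (2015). Pathak and Zhivotovskiy (2026) relate Gaussian widths to metric projections and minimax rates. Averaging the chain rule over sample sizes is used by Yang and Barron (1999), and an auxiliary Gaussian observation by El Alaoui and Montanari (2022). The data splitting in Theorem 3 is standard (Nemirovski 2000). The main new steps are Lemmas 1 and 3 and the frequency argument in the proof of Theorem 2.

## 3 Auxiliary tools

We use the following known facts.

*Hermite expansions* (Janson 1997). A square integrable function of a standard Gaussian vector is the orthogonal sum of its Hermite components $f_{(\nu)}$ of degrees $\nu\ge0$. If $f$ is smooth with bounded derivatives, then

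$$\mathbf Ef_{(\nu)}^2=\frac1{\nu!}\sum_{i_1,\dots,i_\nu}\big(\mathbf E\,\partial_{i_1}\cdots\partial_{i_\nu}f\big)^2. \tag{12}$$

Let $T_\rho f(z)=\mathbf Ef(\rho z+\sqrt{1-\rho^2}\,z')$, where the expectation is over a standard Gaussian $z'$. This operator multiplies $f_{(\nu)}$ by $\rho^\nu$ and satisfies Nelson's inequality $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$.

*Random polynomials* (Kahane 1985, Chapter 6). A centred Gaussian trigonometric polynomial $f$ of degree at most $W$, with variance at most $\sigma^2$ at each point, satisfies

$$\mathbf E\max|f|\le C\sigma\sqrt{\log2W}. \tag{13}$$

*Information and risk* (Guo, Shamai, and Verdú 2005). Let $U$ be a bounded random vector independent of $z$, and let $Z_s=\sqrt s\,U+z$. The mutual information of $U$ and $Z_s$ is

$$\frac12\int_0^s\mathbf E\|U-\mathbf E(U\mid Z_x)\|^2dx, \tag{14}$$

and the integrand is nonincreasing.

*The minimax theorem* (Strasser 1985, Section 46). In a dominated experiment with $v(\Theta)$ relatively compact in $\ell_2$, the risk (2) is the supremum of the Bayes risks over finitely supported priors. Relative compactness follows here from (5).

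In the first lemma, $d_W^M$ denotes the quantity in (7) with $I_\theta(h)$ replaced by $\|[h]_M\|^2$.

**Lemma 1.** *In the white noise model, let $\theta$ have a finitely supported prior on $\Theta$ with mean $\bar\theta$. Put $\mu=\mathbf E(\theta\mid X_1,\dots,X_M)$. Then for $W\le M$*

$$\mathbf E\|[\mu-\theta]_W\|^2\le\varepsilon^2d_W^M(\varepsilon,\bar\theta).$$

*Proof.* Denote the left-hand side by $b$. Put $\xi=(\xi_1,\dots,\xi_M)$ and $\Phi(\xi)=\mathbf E(\mu-\theta\mid\xi)$. Then $\Phi\in\Theta-\bar\theta$, $\mathbf E\Phi=0$ and $\mathbf E\|[\Phi]_W\|^2\le b$.

The error $\mu-\theta$ is orthogonal to functions of the data, and $\varepsilon\xi_k=(X_k-\mu_k)+(\mu_k-\theta_k)$. Hence

$$\varepsilon\,\mathbf E\langle[\xi]_W,[\Phi]_W\rangle=b. \tag{15}$$

The Jacobian of $[\mu]_M$ with respect to the data is $\varepsilon^{-2}$ times the posterior covariance, so it is symmetric. The higher derivatives are multiples of posterior cumulants, so they are bounded. The map $[\Phi]_M$ inherits both properties. Consequently the array

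$$G_{i_0i_1\dots i_\nu}=\mathbf E\,\partial_{i_1}\cdots\partial_{i_\nu}\Phi_{i_0},\qquad i_0,\dots,i_\nu\le M,$$

is symmetric in all its $\nu+1$ indices.

Let $\Psi=\mathbf E(\Phi\mid\xi_1,\dots,\xi_W)$. By (12) and this symmetry,

$$\mathbf E\|[\Psi]_M\|^2=\sum_{\nu\ge1}\frac1{\nu!}\sum_{i_0\le M}\ \sum_{i_1,\dots,i_\nu\le W}G^2_{i_0\dots i_\nu}\le\sum_{\nu\ge1}\frac1{\nu!}\sum_{i_1\le W}\ \sum_{i_0,i_2,\dots,i_\nu\le M}G^2_{i_0\dots i_\nu}=\mathbf E\|[\Phi]_W\|^2\le b .$$

Also $\Psi\in\Theta-\bar\theta$, and (15) holds with $\Psi$ in place of $\Phi$. The choice $h=\Psi/\varepsilon$ gives $\varepsilon^2d_W^M(\varepsilon,\bar\theta)\ge2b-b$. $\square$

In the sampling model we replace the symmetry of the Jacobian by the chain rule for information. This controls the Kullback divergence $K(q,g)=\int q\log(q/g)$. The next lemma converts it into Fisher information without losing a constant factor.

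**Lemma 2.** *Let $q_z(y)\le B$ be a measurable family of densities on $[0,1]$, indexed by a standard Gaussian vector $z$. Put $\bar g=\mathbf Eq_z$ and $\kappa=\mathbf EK(q_z,\bar g)$. If $\ell\ge2$, $\rho=\ell^{-2}$, and $T_\rho$ acts on the variable $z$, then*

$$\rho^{-2}\,\mathbf EI_{\bar g}(T_\rho q-\bar g)\le2\kappa+C\ell^{-2}(\kappa+\varepsilon^4).$$

*Proof.* Where $\bar g$ vanishes, so does $T_\rho q$. Fix $y$ with $\bar g=\bar g(y)>0$, and put

$$f(z)=q_z(y)-\bar g,\qquad k=k(y)=\mathbf E\,q_z(y)\log(q_z(y)/\bar g).$$

Then $\int k(y)\,dy=\kappa$. The function $z\mapsto q_z(y)/\bar g$ is a density with respect to the Gaussian measure, and its relative entropy is $k/\bar g$. The variational inequality for entropy gives $\langle a,\mathbf Ezf\rangle/\bar g\le k/\bar g+\|a\|^2/2$ for all vectors $a$. This and Pinsker's inequality yield

$$\|f_{(1)}\|_2^2=\|\mathbf Ezf\|^2\le2\bar gk,\qquad\|f\|_1^2\le2\bar gk .$$

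Let $\tau^2=1/\ell$. We have $|f|\le B$ and $\|f\|_1\le2\bar g$. By Nelson's inequality,

$$\|T_\tau f\|_2^2\le\|f\|_1^2\Big(\frac B{\|f\|_1}\Big)^{2/\ell}\le e^8\|f\|_1\max\{\|f\|_1,B\varepsilon^4\}\le2e^8\bar g\,(k+B\varepsilon^4).$$

Since $\mathbf Ef=0$ and $\rho\le\tau$,

$$\|T_\rho f\|_2^2\le\rho^2\|f_{(1)}\|_2^2+(\rho/\tau)^4\|T_\tau f\|_2^2 .$$

Here $(\rho/\tau)^4=\rho^2\ell^{-2}$. Divide by $\rho^2\bar g$ and integrate over $y$. $\square$

**Lemma 3.** *In the sampling model, let $g$ have a finitely supported prior on $\Theta$ with mean $\bar g$. Put $\mu_m=\mathbf E(g\mid Y_1,\dots,Y_m)$. Then for all $W$ and all $n$ above an absolute constant,*

$$n\,\mathbf E\|[\mu_n-g]_W\|^2\le d_W(\varepsilon\ell^{-4},\bar g)+CW\ell^{-2}.$$

*Proof.* Extend the sample to an infinite sequence. Let $s=n\ell^{-4}$, and introduce the extra observation $Z=\sqrt s\,[g]_W+z$, with $z$ independent of $g$ and the sample. Put

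$$\mu_m^*=\mathbf E(g\mid Y_1,\dots,Y_m,Z),\qquad b_m=\mathbf E\|[\mu_m-g]_W\|^2,\qquad b_m^*=\mathbf E\|[\mu_m^*-g]_W\|^2 .$$

Both sequences of risks are nonincreasing. Let $i_m$ be the conditional mutual information of $g$ and $Z$ given $Y_1,\dots,Y_m$. The functions $\mu_m^*$ and $\mu_m$ are conditional densities of $Y_{m+1}$, so the chain rule gives

$$\kappa_m:=\mathbf EK(\mu_m^*,\mu_m)=i_m-i_{m+1}.$$

Apply (14) conditionally, and compare $\mu_m$ with the empirical coefficients. This gives

$$b_m^*\le\frac{2i_m}s\le b_m\le\frac{CW}m. \tag{16}$$

For densities bounded by $B$ we have $\int(q-g)^2\le4B\int(\sqrt q-\sqrt g)^2\le4BK(q,g)$. Hence, by (6),

$$b_m-b_m^*=\mathbf E\|[\mu_m^*-\mu_m]_W\|^2\le C\kappa_m. \tag{17}$$

Fix $m\le n$ and let $q_z=\mathbf E(\mu_m^*\mid z)\in\Theta$. Its mean is $\bar g$. Since $\mathbf E(\mu_m\mid z)=\bar g$, the joint convexity of $K$ gives $\mathbf EK(q_z,\bar g)\le\kappa_m$. The argument that led to (15) gives

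$$\mathbf E\langle z,[q_z]_W\rangle=\mathbf E\langle z,[\mu_m^*-g]_W\rangle=\sqrt s\,b_m^* .$$

Put $\rho=\ell^{-2}$ and $t=\varepsilon\ell^{-4}=\rho\sqrt s/n$. Then

$$h=\frac m{\rho\sqrt s}\,(T_\rho q-\bar g)\in(\Theta-\bar g)/t .$$

Insert this $h$ in (7) and apply Lemma 2. With $d=d_W(t,\bar g)$, we obtain

$$d\ge2mb_m^*-(1+C\ell^{-2})\frac{2m^2\kappa_m}s-C\ell^{-2}. \tag{18}$$

We sum (18) over $1\le m\le n_1$, where $n_1=n-\lfloor n\ell^{-2}\rfloor$. Summation by parts and (16) give

$$\frac2s\sum_{m\le n_1}m^2\kappa_m=\frac2s\sum_{m\le n_1}(2m-1)i_m-\frac2sn_1^2\,i_{n_1+1}\le\sum_{m\le n_1}2mb_m-n_1^2b^*_{n_1+1}.$$

In particular, the left-hand side is at most $CWn$. Similarly, by (17),

$$\sum_{m\le n_1}2m(b_m-b_m^*)\le C\sum_{m\le n_1}m\kappa_m\le C\sum_{m\le n_1}i_m\le CsW\ell=CWn\ell^{-3}.$$

It follows that $n_1d\ge n_1^2b^*_{n_1+1}-CWn\ell^{-2}$. Using (16) once more, we get

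$$n\,b^*_{n_1+1}\le d+CW\ell^{-2}.$$

It remains to remove the extra observation. Some $m$ with $n_1<m\le n$ satisfies $\kappa_m\le i_{n_1+1}/(n-n_1)\le CW\ell^{-2}/n$. For this $m$, (17) gives

$$b_n\le b_m\le b^*_{n_1+1}+CW\ell^{-2}/n .\qquad\square$$

The last lemma is a form of the van Trees inequality (Gill and Levit 1995). Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 4.** *Let $\psi$ be a bounded Lipschitz function on $\mathbb R$. Suppose that the laws $P_u$ of an observation $X$ satisfy, for some $c>0$,*

$$4H^2(P_u,P_{u'})\le c\,(u-u')(\psi(u)-\psi(u')).$$

*If $u$ is standard normal, then every estimator satisfies*

$$\mathbf E(\widehat\psi(X)-\psi(u))^2\ge c^{-1}\mathbf E\,u\psi(u)-c^{-2}.$$

*Proof.* We may assume that $\widehat\psi$ is bounded. Put $a=\mathbf Eu\psi(u)=\mathbf E\psi'(u)\ge0$ and $f(u,x)=\widehat\psi(x)-\psi(u)$. Let $Q_\delta$ be the law of $(u-\delta,X)$, and let $\varphi$ be the standard normal density. As $\delta\to0$, we have $\int f\,d(Q_\delta-Q_0)=a\delta+o(\delta)$ and

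$$H^2(Q_\delta,Q_0)=2(1-e^{-\delta^2/8})+\int\sqrt{\varphi(u)\varphi(u+\delta)}\,H^2(P_u,P_{u+\delta})\,du\le\frac{\delta^2}4(1+ca+o(1)).$$

By the Cauchy–Schwarz inequality,

$$\Big(\int f\,d(Q_\delta-Q_0)\Big)^2\le2H^2(Q_\delta,Q_0)\int f^2\,d(Q_\delta+Q_0).$$

In the limit, $\mathbf Ef^2\ge a^2/(1+ca)\ge a/c-1/c^2$. $\square$

## 4 Proofs of the main results

*Proof of Theorem 1, upper bounds.* In the sampling model, multiply the inequality of Lemma 3 by $p_W$ and sum over $W\le n^2$. The remaining terms of (4) contribute at most $C/n^2$ to the Bayes risk. Thus $n$ times the Bayes risk is at most $D(\varepsilon\ell^{-4})+C/\ell$, and the minimax theorem applies.

In the white noise model, apply the minimax theorem to the observations $X_1,\dots,X_M$. By (4), (5) and Lemma 1, for $N\le M$,

$$r_\varepsilon(\Theta)\le\varepsilon^2\sup_{\theta\in\Theta}\sum_{W\le N}p_Wd_W^M(\varepsilon,\theta)+CN^{-2\gamma}.$$

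The set $\Theta$ is compact in the product topology. If continuous functions on a compact set decrease pointwise, their maxima converge to the supremum of the limit. Applied to the maximum over $h$, this shows that $d_W^M\downarrow d_W$ as $M\to\infty$. The functions $d_W^M(\varepsilon,\cdot)$ are continuous, so the same fact applies to the maximum over $\theta$. Letting first $M$ and then $N$ tend to infinity gives $r_\varepsilon(\Theta)\le\varepsilon^2D(\varepsilon)$. This also implies the upper bound in (9).

*Proof of Theorem 1, lower bound.* Fix $\theta\in\Theta$. Let $\mathcal H$ be the Hilbert space with squared norm $I_\theta$. The set $\mathcal C=(\Theta-\theta)\cap\mathcal H$ is closed and convex, and contains zero. Let $\Pi$ be the metric projection onto it. The coordinates are continuous on $\mathcal H$, so $h_k=\langle\eta_k,h\rangle_{\mathcal H}$, where $I_\theta(\eta_k)\le C$. Define

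$$\Phi_{W,s}(z)=\Pi\Big(s\sum_{k\le W}z_k\eta_k\Big),\qquad a_W(s)=s^{-1}\mathbf E\langle z,[\Phi_{W,s}(z)]_W\rangle .$$

Projections satisfy

$$I_\theta(\Pi x-\Pi x')\le\langle x-x',\Pi x-\Pi x'\rangle_{\mathcal H}. \tag{19}$$

In particular, $0\le a_W(s)\le CW$. The function $x\mapsto\max_{h\in\mathcal C}\{2\langle x,h\rangle_{\mathcal H}-I_\theta(h)\}$ vanishes at zero and has gradient $2\Pi x$. Integration along rays gives

$$d_W(t,\theta)=\int_0^t\frac{2s}{t^2}\,a_W(s)\,ds. \tag{20}$$

We now build one prior that is hard for many bandwidths at once. Put

$$\lambda=\ell^{-2},\qquad q=1-\lambda,\qquad W_j=\lfloor q^{-j}\rfloor,\qquad w_j=\lambda q^j,\qquad1\le j\le J,$$

where $J$ is the least integer with $q^{\gamma J}\le\varepsilon^2$. Then

$$J\le C\ell^3,\qquad\sum_jw_jW_j\le C\ell,\qquad\sum_{j:\,W_j\ge k}w_j\le\frac1k. \tag{21}$$

For $s>0$ and independent standard Gaussian vectors $z^{(j)}\in\mathbb R^{W_j}$, let

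$$\vartheta=\theta+\frac\lambda J\sum_{j=1}^J\Phi_{W_j,s}(z^{(j)}).$$

By convexity, $\vartheta\in\Theta$. In the sampling model the density $\vartheta$ is at least $q$ times the density $\theta$. Therefore, in both models, the laws of the data at two values $\vartheta,\vartheta'$ of this form satisfy

$$4H^2\le\frac{I_\theta(\vartheta-\vartheta')}{q\varepsilon^2}.$$

Fix $j$ and $k\le W_j$, and condition on all the Gaussian variables in the prior except $u=z_k^{(j)}$. Put $\sigma=\lambda s/J$. By (19),

$$I_\theta(\vartheta-\vartheta')\le\sigma(u-u')(\vartheta_k-\vartheta_k').$$

So Lemma 4 applies with $\psi=\vartheta_k$ and $c=\sigma/(q\varepsilon^2)$. Average over the other variables and sum over $k\le W_j$. For any estimator $\widehat v$, with $\widehat\theta_k=\sqrt k\,\widehat v_k$, the result is

$$\varepsilon^{-2}\,\mathbf E\|[\widehat\theta-\vartheta]_{W_j}\|^2\ge q\,a_{W_j}(s)-W_j\varepsilon^2/\sigma^2 .$$

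Let $t=\varepsilon\ell^7$. If $s\ge t/\ell$, then $\varepsilon/\sigma\le C/\ell$, and (21) gives

$$\varepsilon^{-2}r_\varepsilon(\Theta)\ge q\sum_jw_ja_{W_j}(s)-C/\ell .$$

Average this over $s$ as in (20). The values $s<t/\ell$ have weight $\ell^{-2}$, and the sum on the right never exceeds $C\ell$. Hence

$$\varepsilon^{-2}r_\varepsilon(\Theta)\ge q\sum_jw_jd_{W_j}(t,\theta)-C/\ell .$$

Finally, by monotonicity in $W$ and (8),

$$\sum_Wp_Wd_W(t,\theta)=\int_0^1d_{\lfloor1/x\rfloor}(t,\theta)\,dx\le\frac1q\sum_jw_jd_{W_j}(t,\theta)+\frac{Cq^{\gamma J}}t .$$

The last term is at most $C\varepsilon$. Taking the supremum over $\theta$, we get $\varepsilon^{-2}r_\varepsilon(\Theta)\ge q^2D(t)-C/\ell$. Since $\lambda D(t)\le C/\ell$, this proves (9). $\square$

*Proof of Theorem 2.* By (5),

$$\mathbf E\sup_{\theta\in\Theta}\sum_{2^j\le k<2^{j+1}}\frac{|\xi_k\theta_k|}k\le C2^{-\gamma j}.$$

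Thus the series in (10) almost surely converges uniformly on the compact set $\Theta$. It is strictly convex, so the minimizer exists and is unique.

Fix the true $\theta$. Put $\Phi(\xi)=(\widehat\theta-\theta)/\varepsilon$ and $a_k=\mathbf E\xi_k\Phi_k$. The first order condition for (10) gives

$$\mathbf E\|v(\Phi)\|^2\le A:=\sum_k\frac{a_k}k .$$

If $\xi_k$ alone is changed by $\delta$, the same condition shows that the change $\Delta$ of $\Phi_k$ satisfies $\Delta^2\le\delta\Delta$. Hence $0\le a_k\le1$. It suffices to prove that $A\le D(\varepsilon/\sqrt2)+\log4$.

For a standard Gaussian sequence $z$, define

$$\bar\Phi(z)=\int_0^1S_u^{-1}\Phi(S_uz)\,du .$$

Since $\int_0^1S_u^{-1}\theta\,du=0$, we have $0\in\Theta$ and $\bar\Phi\in\Theta/\varepsilon$. Moreover, $\bar\Phi(S_uz)=S_u\bar\Phi(z)$ and $\mathbf E\bar\Phi=0$. Put $f_j=\bar\Phi_{2j-1}+i\bar\Phi_{2j}$. Rotation invariance and Jensen's inequality give

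$$\mathbf E\langle[z]_{2m},[\bar\Phi]_{2m}\rangle=\sum_{k\le2m}a_k,\qquad\sum_j\frac{\mathbf E|f_j|^2}{2j}\le A. \tag{22}$$

Let $f_{j,\nu,m}$ be the part of the Hermite expansion of $f_j$ that has degree $\nu$ and whose last variable is $z_{2m-1}$ or $z_{2m}$. Taking this part commutes with the substitution $z\mapsto S_uz$. So this substitution multiplies $f_{j,\nu,m}$ by $e^{2\pi iju}$. On the other hand, $f_{j,\nu,m}$ is a combination of monomials of degree at most $\nu$ in the variables $z_{2l-1}\pm iz_{2l}$, $l\le m$. Each such monomial is multiplied by $e^{2\pi ij'u}$ with $|j'|\le\nu m$. Consequently

$$f_{j,\nu,m}=0\quad\text{unless }j\le\nu m. \tag{23}$$

Take $\rho=1/\sqrt2$ and

$$h^{(m)}=\rho^{-1}T_\rho\,\mathbf E(\bar\Phi\mid z_1,\dots,z_{2m})\in\Theta/(\rho\varepsilon).$$

Let $\pi_m=p_{2m}+p_{2m+1}$, so that $\sum_{l\ge m}\pi_l=1/(2m)$. By (23), (22) and the inequality $\nu2^{1-\nu}\le1$,

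$$\sum_m\pi_m\mathbf E\|h^{(m)}\|^2=\sum_{j,\nu,m}\frac{2^{1-\nu}}{2m}\mathbf E|f_{j,\nu,m}|^2\le\sum_{j,\nu,m}\frac{\nu2^{1-\nu}}{2j}\mathbf E|f_{j,\nu,m}|^2\le A .$$

Also,

$$\sum_m\pi_m\sum_{k\le2m}a_k\ge A-\sum_j\Big(\frac1{2j-1}-\frac1{2j}\Big)=A-\log2 .$$

Use $h^{(m)}$ in (7), at the centre $0$, for $W=2m$ and $W=2m+1$. This gives $D(\rho\varepsilon)\ge2(A-\log2)-A$, as required. $\square$

*Proof of Theorem 3.* Put $\alpha=\ell^{-1/4}$ and $M=\lfloor\ell^{1/4}\rfloor$. Split the data into two independent parts. In white noise these are $X'=X+\varepsilon\sqrt\alpha\,\xi'$ and $X''=X-\varepsilon\xi'/\sqrt\alpha$, with artificial noise $\xi'$. In the sampling model, set aside $\lceil\alpha n\rceil$ observations and let $X_k''$ be the mean of $\phi_k$ over them. The first part has noise level $\varepsilon'\ge\varepsilon$, with $\varepsilon'=\varepsilon(1+O(\alpha))$.

For $j\le M$, construct from the first part an estimator $\widehat v^j$ with finitely many nonzero coordinates, whose maximal risk on $\Theta_j$ is at most $r_{\varepsilon'}(\Theta_j)+\varepsilon^2$. Let $\widehat v$ be the candidate that minimizes the unbiased risk estimate

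$$\|\widehat v^j\|^2-2\sum_k\frac{\widehat v_k^jX_k''}{\sqrt k}=\|\widehat v^j-v\|^2-\|v\|^2-2\zeta(\widehat v^j).$$

Here $v=v(\theta)$ and $\zeta(b)=\sum_kb_k(X_k''-\theta_k)/\sqrt k$.

Let $\theta\in\Theta_i$ with $i\le M$; the constants below may depend on $i$. Put

$$Z=\max_{j\le M}\frac{|\zeta(\widehat v^j-\widehat v^i)|}{\|\widehat v^j-\widehat v^i\|},$$

with $0/0=0$. Then $\|\widehat v-v\|^2-\|\widehat v^i-v\|^2\le2Z\|\widehat v-\widehat v^i\|$, and therefore

$$\|\widehat v-v\|\le\|\widehat v^i-v\|+2Z .$$

For fixed $b$ we have $\mathbf E\zeta(b)^2\le C\varepsilon^2\|b\|^2/\alpha$. Hence $\mathbf EZ^2\le CM\varepsilon^2/\alpha\le C\varepsilon^2\ell^{1/2}$. By Theorem 1 and (8),

$$\mathbf E\|\widehat v^i-v\|^2\le\varepsilon^2\big(D_i(\varepsilon\ell^{-4})+C\ell^{3/4}\big)\le C\varepsilon^2\ell .$$

Minkowski's inequality completes the proof. Averaging over $\xi'$ removes the randomization and does not increase the risk. $\square$

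*Proof of Theorem 4.* The Fresnel integral gives $\phi_1(y)=2\sqrt y$ and

$$\phi_{j+1}(y)=\sqrt{1+1/j}\,\Big(c_j(y)-\sqrt{2/\pi}\,\omega(\pi jy)\Big),\qquad c_j(y)=\cos\pi jy+\sin\pi jy,$$

where

$$\omega(b)=\int_0^\infty\frac{\cos x\,dx}{\sqrt{x+b}}=\frac12\int_0^\infty\frac{\sin x\,dx}{(x+b)^{3/2}}=O\big((1+b)^{-3/2}\big).$$

The Gram matrix of the functions $\omega(\pi j\,\cdot)$ has entries $O(1/\max(j,j'))$. By Hilbert's inequality it is bounded on $\ell_2$. Together with Bessel's inequality for the sines and for the cosines, this proves (6).

We also have $c_j^2=1+\sin2\pi jy$, the $\phi_k$ are uniformly bounded, and $\int|\phi_{j+1}-c_j|\le C/j$. Hence, for every function $0\le\chi\le B$,

$$\sum_{k\le W}\int\chi\phi_k^2=W\int\chi+O(\sqrt W). \tag{24}$$

The class $\mathcal G_B$ is convex and closed. By Corollary 1, it remains to show that $D(t)\sim\log(1/t)$.

For the upper bound, drop the constraint on $h$ in (7). By (24), $d_W(t,g)\le W+C\sqrt W$. Next, $V$ decreases from $V(0)\le2B$ to $V(1)=0$. Integration by parts gives

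$$|\langle z,[g]_W\rangle|\le2B\max_x\Big|\sum_{k\le W}z_k\sqrt k\int_0^xe_k\Big| .$$

The sum is $z_1x$ plus a trigonometric polynomial with variance $O(\log 2W)$. By (13), $d_W(t,g)\le Ct^{-1}\log2W$. Use the first bound for $W\le t^{-1}\log(1/t)$ and the second for larger $W$. This gives $D(t)\le\log(1/t)+\log\log(1/t)+C$.

For the lower bound, take the centre $g^\circ(y)=\frac32\sqrt{1-y}$, for which $V(x)=\frac{3\pi}4(1-x)$. Let $\chi\ne0$ be smooth, with compact support in $(0,1)$ and $0\le\chi\le g^\circ$. Constants may now depend on $\chi$. Put

$$f=\sum_{j<W}z_{j+1}c_j,\qquad\widetilde f=f-\frac{\int\chi f}{\int\chi},\qquad h=\chi\widetilde f .$$

By (13), the event $\Omega=\{\max_{\mathbb R}|f|\le\sqrt W\log W\}$ has probability tending to one as $W\to\infty$. On $\Omega$, Bernstein's inequality gives $|h|+|h'|/W\le C\sqrt W\log W$.

The transform (3) of $h$ has derivative $\int_0^\infty h'(x+u)u^{-1/2}du$. Split this integral at $u=1/W$ and integrate the second part by parts. Its absolute value is then seen to be at most

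$$2W^{-1/2}\max|h'|+2W^{1/2}\max|h|\le CW\log W .$$

Therefore, for small $t$ and $W\le t^{-1}\log^{-2}(1/t)$, the function $g^\circ+th$ belongs to $\mathcal G_B$ on $\Omega$.

Write $\Sigma=\sum_{k\le W}z_k\phi_k$. Since $\chi\le g^\circ$,

$$2\langle z,[h]_W\rangle-I_{g^\circ}(h)\ge\int\chi\Sigma^2-\int\chi(\Sigma-\widetilde f)^2 .$$

The first integral has mean (24) and second moment $O(W^2)$. The second has mean $O(\log W)$. Use $h$ on $\Omega$ and zero elsewhere. We obtain $d_W(t,g^\circ)\ge(\int\chi-o(1))W$ as $W\to\infty$, uniformly in the above range. Hence $\liminf D(t)/\log(1/t)\ge\int\chi$, and $\int\chi$ can be taken arbitrarily close to one. $\square$

**Concluding Remarks.** The order $-1/2$ matters because the normalized risk grows only logarithmically, so that a convex class may be shrunk by a power of $\ell$ at little cost. The sampling results apply equally to any operator from $\mathbb L_2$ into a Hilbert space with singular values $\sigma_k=O(k^{-1/2})$. One takes for $\phi_k$ the $k$th singular function multiplied by $\sqrt k\,\sigma_k$.

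Two questions are not treated here. We have an explicit asymptotically minimax estimator only for shift invariant classes in white noise. Also, our results on the Wicksell problem concern $V$. The risk for the normalized function $F=1-V/V(0)$ involves in addition the estimation of the number $V(0)$.
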